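# On the optimal convergence rate of generalized block AOR methods with block-dependent parameters for mildly nonlinear elliptic difference equations

Claude

*Autonomous unpublished manuscript*

## Introduction

A difference approximation with mesh size $h$ to a mildly nonlinear elliptic problem in $d$ dimensions leads to a large sparse system

$$Ax=G(x),\qquad A\in\mathbb R^{n\times n},\quad G:\mathbb R^n\to\mathbb R^n. \tag{1}$$

For linear problems, Young [1] showed that one well-chosen relaxation parameter improves the convergence factor from $1-\Theta(h^2)$ to $1-\Theta(h)$, and Kahan [2] removed the need for a consistent ordering. Hadjidimos [3] added a second parameter. Brazier [4], Ehrlich [5], and Kuo, Levy and Musicus [6] let the parameter vary from point to point. Bai, Wang and Evans [7] brought many parameters into asynchronous multisplitting methods. Evans and Bai [8] then gave every block its own pair $(\gamma_\ell,\omega_\ell)$ in two-stage methods for (1). For block H-matrices and suitable P-bounded mappings, they proved global convergence when $0\le\gamma_\ell\le\omega_\ell$ and each $\omega_\ell$ lies in a subinterval of $(0,2)$.

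These results do not say what the additional parameters achieve when they are chosen as well as possible. The optimality theorems known to us concern one parameter [1, 9] or one parameter per colour [10], and the classical arguments do not extend. Kahan's determinant bound gives nothing once a single $\omega_\ell$ equals $1$. The time needed for information to cross the grid limits the initial phase of an iteration, but does not bound its spectral radius. In fact, for $d=1$, point-dependent parameters in $[1,2)$ can make the SOR matrix nilpotent; see [11] and Remark 1. Complex parameters can do so in every dimension, by an argument of Friedland [12].

We prove that for $d\ge2$ the gain from stationary parameters with $0\le\gamma_\ell\le\omega_\ell\le2$ is at most a constant factor in the rate. **Every such choice leaves an eigenvalue within $O(h)$ of $1$.** The optimal convergence factor is therefore $1-\Theta(h)$, and one parameter already attains this order (Theorem 1). The result holds for uniformly elliptic, symmetric M-matrix schemes on Lipschitz domains, with a diagonal nonlinearity that preserves uniform ellipticity. It covers point, line and other thin blocks, and a class of orderings containing the natural, consistent and multicolour ones. The constant comes from a compactness argument and is not explicit.

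We also prove a weaker, explicit bound for point methods in any ordering, with real parameters of any size satisfying $0\le\gamma_\ell/\omega_\ell\le1$ (Theorem 2).

Garabedian [13] observed that SOR behaves like a damped wave equation. The corresponding question for that equation is whether a variable damping coefficient can produce arbitrarily fast decay. Following work of Cox and Zuazua [14], Castro and Cox [15] showed that it can on an interval. Our argument shows that nonnegative damping cannot do so on any bounded Lipschitz domain of dimension $d\ge2$ (Theorem 3).

The next section describes the methods and the hypotheses. Four lemmas follow, and the last section contains the theorems.

## Formulation of the methods

Let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain. The unknowns are indexed by the points of $\mathcal D\cap h\mathbb Z^d$, and vectors are extended by zero to the rest of $h\mathbb Z^d$. Partition the unknowns into $N$ ordered blocks and write

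$$A=D-L-L^T,$$

where $D=\mathrm{Diag}(A_{11},\dots,A_{NN})$ and $L$ is strictly block lower triangular. We use $\le$ for the entrywise order and $\preceq$ for the positive semidefinite order. The following conditions are imposed with a constant $\kappa\ge1$.

**(A1)** $A$ is symmetric and $u^TAu=\sum_{\{i,j\}}c_{ij}(u_i-u_j)^2$, summed over pairs of points of $h\mathbb Z^d$. Each $c_{ij}$ is zero or lies in $[1/\kappa,\kappa]$. It is nonzero if $|i-j|=h$ and zero if $|i-j|>\kappa h$.

**(A2)** $G$ is differentiable at a solution $x^*$ of (1). The matrix $G'=G'(x^*)$ is diagonal, $\|G'\|\le\kappa h^2$, and $J:=A-G'\succeq A/\kappa$.

**(A3)** $D\succeq I/\kappa$.

**(A4)** The grid points in some ball $\mathcal B\subset\mathcal D$ of radius $1/\kappa$ can be given real labels $\nu_i$ such that, within $\mathcal B$,

$$|\nu_i-\nu_j|\le\kappa\ \text{ if }|i-j|=h,\qquad \nu_i-\nu_j\ge1\ \text{ if }L_{ij}\ne0 .$$

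Condition (A1) covers the usual five-point, nine-point and seven-point schemes. For a suitable $\kappa$, condition (A3) holds whenever each block is a bounded number of mesh cells wide in some coordinate direction. Condition (A4) holds for consistent orderings, for orderings with a bounded number of colours, and for the natural ordering. In these cases $\nu$ is, respectively, the ordering vector, the colour, and a linear function of the grid indices.

Let $L^\circ$ be any matrix with $0\le L^\circ\le L$. It specifies the couplings for which new values are available during a sweep.

THE GENERALIZED BLOCK AOR METHOD: Fix real numbers $\gamma_\ell$ and $\omega_\ell\ne0$. From $x^p$ compute, for $\ell=1,\dots,N$,

$$x_\ell^{p+1}=x_\ell^p+A_{\ell\ell}^{-1}\Big\{\gamma_\ell\sum_{k<\ell}L^\circ_{\ell k}(x_k^{p+1}-x_k^p)+\omega_\ell\big(G(x^p)-Ax^p\big)_\ell\Big\}. \tag{2}$$

This scheme includes:

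(a) local SOR, with $L^\circ=L$ and $\gamma_\ell=\omega_\ell$;

(b) block AOR, with $L^\circ=L$ and $(\gamma_\ell,\omega_\ell)=(\gamma,\omega)$; and

(c) synchronous nonoverlapping multisplitting with one inner sweep, where $L^\circ$ retains only the couplings within each processor.

In (2), each block row uses its own parameters within one common sweep. The matrix form displayed in [8] can also be read as running a separate sweep for each output block. We do not treat that variant, overlapping multisplittings, or several inner sweeps on a nontrivial outer splitting.

Put $\Omega=\mathrm{Diag}(\omega_\ell I)$ and $\Gamma=\mathrm{Diag}(\gamma_\ell I)$. The derivative of (2) at $x^*$ is

$$T=I-M^{-1}J,\qquad M=\Omega^{-1}(D-\Gamma L^\circ). \tag{3}$$

If $\rho(T)<1$, then $\rho(T)$ is the root-convergence factor at $x^*$ [16, Section 10.1]. For constant $G$, a two-stage step made of $s$ sweeps (2) has the matrix $T^s$. Our lower bounds therefore apply to it sweep by sweep.

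## Preliminaries

A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries. The first lemma bounds $M$ when $T$ has no real eigenvalue near $1$. Its use of Perron–Frobenius theory is in the spirit of [9].

**Lemma 1** *Let $A$ and $J$ be Stieltjes matrices with $A-J$ diagonal. Let $0\le\gamma_\ell/\omega_\ell\le1$ and $0<\sigma\le1$. Assume that all blocks have order one or that $\sigma\le\min_\ell\omega_\ell$. If $T$ has no eigenvalue in $[1-\sigma,1)$, then $Q=J-\sigma M$ is a nonsingular M-matrix, and*

$$u^TMu\le\sigma^{-1}u^TJu+\sigma\,u^TLu\qquad\text{for all }u\ge0. \tag{4}$$

**Proof:** For $0\le s\le\sigma$, the matrix $J-sM$ is nonsingular and has nonpositive off-diagonal entries. By the Perron–Frobenius theorem, the smallest real part of its eigenvalues is itself an eigenvalue. This eigenvalue is continuous in $s$, positive at $s=0$, and never zero. Hence $Q$ is a nonsingular M-matrix.

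Choose positive vectors $p,q$ with $Qp>0$ and $Q^Tq>0$. Let $\widehat Q$ have the diagonal of $Q$ and the off-diagonal entries $-(Q_{ij}Q_{ji})^{1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{j\ne i}|\widehat Q_{ij}|\sqrt{p_jq_j}\le\Big(\sum_{j\ne i}|Q_{ij}|p_j\Big)^{1/2}\Big(\sum_{j\ne i}|Q_{ji}|q_j\Big)^{1/2}<Q_{ii}\sqrt{p_iq_i}.$$

Thus the symmetric matrix $\widehat Q$ is positive definite.

The diagonal blocks of $Q$ and $\widehat Q$ agree. If $L_{ij}>0$, then $Q_{ji}=-L_{ij}$ and $Q_{ij}=-(1-\sigma y_{ij})L_{ij}$ for some $y_{ij}\in[0,1]$. For $u\ge0$ we obtain

$$u^TQu=u^T\widehat Qu-\sum_{i,j}L_{ij}\big(1-\sqrt{1-\sigma y_{ij}}\big)^2u_iu_j\ge-\sigma^2u^TLu,$$

which is (4). ∎

The next lemma is needed both on the grid and in the continuum. For $h>0$, let $\mathcal H_h$ be the space of grid functions vanishing outside $\mathcal D$, and write

$$\int f=h^d\sum_if_i,\qquad \|u\|^2=\int u^2,\qquad \|\nabla u\|^2=h^{d-2}\sum_{\{i,j\}:\,|i-j|=h}(u_i-u_j)^2 .$$

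For $h=0$, let $\mathcal H_0=H_0^1(\mathcal D)$ and give these symbols their usual meaning. A subscript on a norm restricts it to a set. We use three standard facts, all uniform in $h$:

- Friedrichs' inequality $\|u\|\le c\|\nabla u\|$ holds on $\mathcal H_h$.
- Poincaré's inequality $\|u-u_R\|_R\le cr\|\nabla u\|_R$ holds on a grid-aligned cube $R$ of side $r$, where $u_R$ is the mean over $R$.
- The $r$-neighbourhood of $\partial\mathcal D$ has volume $O(r)$ for bounded $r$.

The proof counts cubes, in the manner of Birman and Solomyak [17].

**Lemma 2** *Let $d\ge2$, $m\ge1$ and $0\le h\le1/m$.*

*(a) For each $\tau\in[1,m]$, there is a subspace of $\mathcal H_h$ of codimension at most $c\tau^d$ on which $\|u\|\le c\tau^{-1}\|\nabla u\|$.*

*(b) Suppose that a bounded weight $a\ge0$ satisfies*

$$\int au^2\le K_0\big(\tau^{-1}\|\nabla u\|^2+\tau\|u\|^2\big)\qquad(u\in\mathcal H_h,\ 1\le\tau\le m). \tag{5}$$

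*Then, for each $\tau\in[1,m]$, there is a subspace of codimension at most $c\tau^{d-1/4}$ on which*

$$\int au^2\le c\tau^{-1}\|\nabla u\|^2.$$

*The constant $c$ depends only on $\mathcal D$ and, in (b), on $K_0$.*

**Proof:** Choose $r\in[1/\tau,2/\tau]$, taking it to be a multiple of $h$ if $h>0$. For $z\in r\mathbb Z^d$, let $R_z=z+[-r,r]^d$, and let $u_z$ be the mean of $u$ over $R_z$. These cubes have bounded overlap, and at most $c\tau^d$ of them meet $\mathcal D$. Requiring all their means to vanish proves (a).

For (b), call $z$ *interior* if $R_z$ has distance at least $r$ from $\mathbb R^d\setminus\mathcal D$. At most $c\tau^{d-1}$ other cubes meet $\mathcal D$. The function

$$\psi=\min\{1,\ r^{-1}\mathrm{dist}(\cdot,\mathbb R^d\setminus\mathcal D)\}$$

belongs to $\mathcal H_h$, equals $1$ on the interior cubes, and satisfies $\|\psi\|^2\le c$ and $\|\nabla\psi\|^2\le c\tau$. Applying (5) to $\psi$, with $\tau^{1/2}$ in place of $\tau$, gives

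$$\sum_{z\text{ interior}}\int_{R_z}a\le c\tau^{1/2}.$$

Call an interior point $z$ *heavy* if $\int_{R_z}a>\tau^{3/4}r^d$. There are at most $c\tau^{d-1/4}$ heavy points.

Impose $u_z=0$ at all heavy points and all noninterior points. Also require $u$ to lie in the subspace given by (a) for the parameter $\tau^{7/8}$, so that

$$\|u\|^2\le c\tau^{-7/4}\|\nabla u\|^2. \tag{6}$$

The total codimension is at most $c(\tau^{d-1/4}+\tau^{d-1}+\tau^{7d/8})\le3c\tau^{d-1/4}$.

Let $\chi_z$ be the multilinear hat functions of the grid $r\mathbb Z^d$. For $u$ in our subspace, put

$$\bar u=\sum_zu_z\chi_z,\qquad v=u-\bar u.$$

Only interior points contribute to $\bar u$, so $v\in\mathcal H_h$.

A cell $R$ of this grid lies in $R_z$ for each of its vertices $z$. On $R$ we have $v=\sum_z\chi_z(u-u_z)$, summed over these vertices. For two vertices $z,z'$ of $R$,

$$r^d|u_z-u_{z'}|^2\le2\|u-u_z\|_R^2+2\|u-u_{z'}\|_R^2.$$

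The slope of $\bar u$ on $R$ is at most $c\max|u_z-u_{z'}|/r$. Poincaré's inequality and summation over the cells now give

$$\|v\|\le cr\|\nabla u\|,\qquad\|\nabla v\|\le c\|\nabla u\|.$$

By (5), $\int av^2\le c\tau^{-1}\|\nabla u\|^2$.

Finally, $\bar u^2\le\sum_zu_z^2\chi_z$, and only interior points that are not heavy occur in this sum. By (6),

$$\int a\bar u^2\le\tau^{3/4}\sum_zr^du_z^2\le c\tau^{3/4}\|u\|^2\le c\tau^{-1}\|\nabla u\|^2 .$$

Since $u^2\le2v^2+2\bar u^2$, assertion (b) follows. ∎

Write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of a compact operator $X$. We shall apply Lemma 2 through the following observation. Let $c,q\ge1$ and $\|X\|\le c$. Suppose that, for every $\tau\in[1,m]$, the compression of $X$ to some subspace of codimension at most $c\tau^q$ has norm at most $c/\tau$. Then

$$s_k(X)\le c\,(3c/k)^{1/q}\qquad(1\le k\le m). \tag{7}$$

Indeed, the compression differs from $X$ by an operator of rank at most $2c\tau^q$. Take $\tau=(k/3c)^{1/q}$ if this is at least $1$, and use $\|X\|\le c$ otherwise.

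Let $\mathfrak S_p$ denote the class of compact operators with $\sum_ks_k^p<\infty$. The following theorem is due to Matsaev.

**Lemma 3** [18, Chapter III, §6] *Let $Z$ be a compact operator on a separable complex Hilbert space, with spectrum $\{0\}$. If $1<p<\infty$ and $Z+Z^*\in\mathfrak S_p$, then $Z-Z^*\in\mathfrak S_p$.*

We use this with $p=d$. It is false for $p=1$, which accounts for the exceptional role of one dimension. We need a version involving only finitely many singular values.

**Lemma 4** *For $d\ge2$ and $K\ge1$, there is an integer $m=m(d,K)\ge1$ with the following property. Let $X=X^*$ and $Y=-Y^*$ be compact operators on a separable complex Hilbert space, possibly of finite dimension. Suppose that*

$$s_k(X)\le Kk^{-1/(d-1/4)},\qquad K^{-1}k^{-1/d}\le s_k(Y)\le Kk^{-1/d}\qquad(1\le k\le m). \tag{8}$$

*Then $\rho(X+Y+F)\ge1/m$ for every operator $F$ with $\|F\|\le1/m$.*

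**Proof:** Suppose that there is a counterexample $X_m,Y_m,F_m$ for every $m$. By adding a zero direct summand, we may assume that each space has infinite dimension. Choose an orthonormal basis such that, for every $k\le m$, the span of the first $2k$ vectors contains $k$ leading eigenvectors of $X_m$ and $k$ leading eigenvectors of $Y_m$. Here eigenvalues are ordered by modulus. Use this basis to identify the space with $\ell^2$.

Let $\Pi_k$ be the projection onto the first $2k$ coordinates. For $m\ge k$,

$$\|X_m-\Pi_kX_m\Pi_k\|\le2Kk^{-1/d},\qquad\|Y_m-\Pi_kY_m\Pi_k\|\le2Kk^{-1/d}.$$

A diagonal argument gives a subsequence along which every finite corner converges. By these bounds, $X_m\to X$ and $Y_m\to Y$ in norm along that subsequence, and the limits are compact.

Singular values are norm continuous, so $X$ and $Y$ satisfy (8) for all $k$. Thus $X\in\mathfrak S_d$, while $Y\notin\mathfrak S_d$ because $\sum1/k$ diverges. By Lemma 3, $Z=X+Y$ has an eigenvalue $\zeta\ne0$, necessarily isolated.

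Take a circle about $\zeta$, of radius less than $|\zeta|/2$, that avoids the spectrum of $Z$. The operators $Z_m=X_m+Y_m+F_m$ converge to $Z$ in norm. Their resolvents are therefore uniformly bounded on the circle for large $m$. Since $\rho(Z_m)<1/m$, these resolvents are also holomorphic inside it. By the maximum principle, $\|(\zeta-Z_m)^{-1}\|$ stays bounded. But $(\zeta-Z_m)f\to0$ for an eigenvector $f$ of $Z$ belonging to $\zeta$, a contradiction. ∎

## The convergence rate theory

We now determine the order of the optimal convergence rate of (2).

**Theorem 1** *Let $d\ge2$, let $\mathcal D\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\kappa\ge1$. There are constants $c_0,h_0>0$, depending only on $\mathcal D$ and $\kappa$, such that the following statements hold whenever $0<h\le h_0$ and (A1)–(A4) are satisfied.*

*(a) For every $L^\circ$ with $0\le L^\circ\le L$, and all parameters with*

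$$0\le\gamma_\ell\le\omega_\ell,\qquad0<\omega_\ell\le2\qquad(\ell=1,\dots,N),$$

*the matrix $T$ has an eigenvalue $\lambda$ with $|1-\lambda|\le c_0h$. In particular,*

$$\rho(T)\ge1-c_0h .$$

*(b) For $L^\circ=L$ and $\gamma_\ell=\omega_\ell=2/(1+h)$, one has $\rho(T)\le1-h/c_0$.*

**Proof:** Put

$$e_\ell=2/\omega_\ell-1\ge0,\qquad E=\mathrm{Diag}(e_\ell A_{\ell\ell}),\qquad W=L-\Omega^{-1}\Gamma L^\circ .$$

Then $E\succeq0$, $0\le W\le L$, and

$$M=\tfrac12(A+E+L^T-L)+W. \tag{9}$$

Let $W_0$ be the diagonal matrix of the row sums of $W$. By (A1), (A2) and Friedrichs' inequality, both $h^{d-2}u^TAu$ and $h^{d-2}u^TJu$ are bounded above and below by constant multiples of $\|\nabla u\|^2$.

To prove (a), let $m$ be a positive integer, to be chosen at the end, and suppose that

$$T\text{ has no eigenvalue with }|1-\lambda|\le2mh. \tag{10}$$

The constants $c$ and $K$ below depend only on $\mathcal D$ and $\kappa$. They do not depend on $m$, although the required smallness of $h$ may.

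*Step 1: all $\omega_\ell$ exceed $mh$.* Suppose that the smallest parameter $\omega_\ell$ is at most $mh$. By Lemma 1, $Q=J-\omega_\ell M$ is a nonsingular M-matrix. Its $\ell$th diagonal block is the corresponding block of $-G'$.

If a point $i$ in block $\ell$ is coupled to an unknown $j$ outside that block, then

$$Q_{ii}Q_{jj}\le ch^2,\qquad Q_{ij}Q_{ji}\ge(1-mh)\kappa^{-2}.$$

For small $h$, this contradicts the positivity of the principal minors of $Q$. If there is no such coupling, block $\ell$ gives a direct summand of $T$. By (A2) and (A3), its eigenvalues satisfy $|1-\lambda|\le\omega_\ell(1+\kappa^2h^2)\le2mh$, contrary to (10).

*Step 2: the parameters define a weight satisfying (5).* For a point $i$ in block $\ell$, put

$$a_i=h^{-1}\big(e_\ell+(W_0)_{ii}\big).$$

Since $u_i^2\le2u_iu_j+(u_i-u_j)^2$ and $0\le W\le L$, we have $u^TW_0u\le2u^TWu+u^TAu$. Together with (A3) and (9), this yields

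$$h\sum_ia_iu_i^2\le\kappa\big(u^TEu+2u^TWu+u^TAu\big)=2\kappa\,u^TMu .$$

By Step 1, we may apply (4) with $\sigma=\tau h$ for $1\le\tau\le m$. After multiplication by $h^{d-1}$, we obtain

$$\int au^2\le c\big(\tau^{-1}\|\nabla u\|^2+\tau\|u\|^2\big) \tag{11}$$

for $u\ge0$. Replacing $u$ by $|u|$ shows that (11) holds for every $u$.

*Step 3: the symmetric part and the remainder.* For any matrix $S$, write $\widetilde S=hJ^{-1/2}SJ^{-1/2}$. Under the substitutions $f=h^{(d-2)/2}J^{1/2}u$ and $g=h^{(d-2)/2}J^{1/2}v$, we have

$$g^T\widetilde Sf=h^{d-1}v^TSu.$$

The Euclidean norms of $f$ and $g$ are comparable to $\|\nabla u\|$ and $\|\nabla v\|$. By (9), $\widetilde M=X+Y+F$, where

$$X=\tfrac12\widetilde E+\widetilde W_0,\qquad Y=\tfrac12(\widetilde L^T-\widetilde L),\qquad F=\tfrac12\widetilde A+\widetilde W-\widetilde W_0 .$$

The matrix $X$ is symmetric, and $0\le f^TXf\le c\int au^2$. Inequality (11) with $\tau=1$ gives $\|X\|\le c$. Lemma 2(b) and (7) then give the first inequality in (8).

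Next,

$$|v^T(W-W_0)u|=\Big|\sum_{i,j}W_{ij}v_i(u_j-u_i)\Big|\le(v^TW_0v)^{1/2}(u^TAu)^{1/2}.$$

We have $\|\widetilde W_0\|\le\|X\|\le c$ and $\|\widetilde A\|\le\kappa h$. Hence $\|F\|\le ch^{1/2}$, which is at most $1/m$ for small $h$.

*Step 4: the skew part.* The identity

$$v^T(L-L^T)u=\sum_{i,j}L_{ij}(v_iu_j-v_ju_i)=\sum_{i,j}L_{ij}\big[v_i(u_j-u_i)+u_i(v_i-v_j)\big] \tag{12}$$

gives

$$h^{d-1}|v^T(L-L^T)u|\le c\big(\|v\|\,\|\nabla u\|+\|u\|\,\|\nabla v\|\big). \tag{13}$$

Thus $\|Y\|\le c$. Lemma 2(a) and (7) give $s_k(Y)\le Kk^{-1/d}$ for $k\le m$.

For the lower bound, fix $k\le m$ and put $r=c_1k^{-1/d}$, with a sufficiently small constant $c_1=c_1(d,\kappa)>0$. For small $h$, we have $\kappa h<r$, and $\mathcal B$ contains $k$ disjoint balls of radius $2r$ centred at grid points. For each centre $z$, define

$$u_i=\max\{0,\,1-|i-z|/r\},\qquad v_i=\frac hr(\nu_i-\nu_z)u_i,$$

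with $v_i=0$ outside the support of $u$.

By (A4), $|\nu_i-\nu_z|\le cr/h$ in the ball about $z$. Consequently, both $u$ and $v$ change by at most $ch/r$ between neighbouring points, and

$$\|\nabla u\|^2+\|\nabla v\|^2\le cr^{d-2}.$$

On the other hand, (12), (A4) and (A3) give

$$
\begin{aligned}
h^{d-1}v^T(L-L^T)u
&=\frac{h^d}{r}\sum_{i,j}L_{ij}(\nu_i-\nu_j)u_iu_j
\ \ge\ \frac{h^d}{2r}\big(u^TDu-u^TAu\big)\\
&\ge\frac1{2r}\big(c^{-1}r^d-ch^2r^{d-2}\big).
\end{aligned}
$$

For small $h$, this is at least a constant multiple of $r^{d-1}$.

Vectors belonging to different centres are not coupled by $J$, $L$ or $L^T$. After the substitution in Step 3 and normalization, we therefore obtain two orthonormal systems of $k$ vectors. The matrix of $Y$ between these systems is diagonal, with entries of modulus at least $r/c$. Hence $s_k(Y)\ge K^{-1}k^{-1/d}$.

*Step 5: conclusion.* We have verified (8) with a constant $K$ independent of $m$. Choose $m=m(d,K)$ from Lemma 4, and then choose $h_0$ small enough for Steps 1–4. Lemma 4 gives $\rho(\widetilde M)\ge1/m$.

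By (3), the eigenvalues of $\widetilde M$ are $h/(1-\lambda)$, where $\lambda$ runs through the eigenvalues of $T$. Thus $|1-\lambda|\le mh$ for some $\lambda$, contradicting (10). This proves (a) for any $c_0\ge2m$.

Part (b) is the classical estimate of Young and Kahan, which we verify under our hypotheses. Here $E=hD$ and $W=0$. Let $Tw=\lambda w$ with $w^*w=1$, and put

$$\alpha=w^*Jw,\qquad\beta=w^*(hD+G')w,\qquad\mathrm i\vartheta=w^*(L^T-L)w .$$

For small $h$, we have $h^2/c\le\alpha\le c$ and $h/c\le\beta\le ch$. Inequality (13), applied to the real and imaginary parts of $w$, gives $\vartheta^2\le c\alpha$. By (3) and (9),

$$\lambda=\frac{\beta-\alpha+\mathrm i\vartheta}{\beta+\alpha+\mathrm i\vartheta},\qquad1-|\lambda|^2=\frac{4\alpha\beta}{(\alpha+\beta)^2+\vartheta^2}.$$

The last denominator is at most a constant multiple of $\alpha$. Therefore $1-|\lambda|\ge h/c_0$, after enlarging $c_0$ if necessary. ∎

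**Remark 1** The hypothesis $d\ge2$ is necessary; compare [11]. Let $A=\mathrm{tridiag}(-1,2,-1)$ and let $G$ be constant. Use point blocks in the natural order, with $L^\circ=L$ and

$$\gamma_\ell=\omega_\ell=\frac{2\ell}{\ell+1}\in[1,2).$$

With $P=\mathrm{diag}((\ell+1)/\ell)$, we have $M=P-L$ and $A=M(I-P^{-1}L^T)$. Hence $T=P^{-1}L^T$ and $\rho(T)=0$.

**Remark 2** The theorem does not extend to complex parameters, as the argument of [12] shows. Let $A$ be positive definite and $G$ constant, and use point blocks. For a complex diagonal matrix $P$, the $k$th elementary symmetric function of the eigenvalues of $A^{-1}(P-L)$ is a polynomial of degree $k$ in $P$. Its leading part is the same function for $A^{-1}P$.

These leading parts vanish together only at $P=0$. Indeed, if exactly $k\ge1$ entries of $P$ are nonzero, the $k$th leading part is their product times a positive principal minor of $A^{-1}$. By Bézout's theorem, some $P$ makes every eigenvalue of $A^{-1}(P-L)$ equal to $1$. This $P$ is nonsingular, and $\Gamma=\Omega=DP^{-1}$, $L^\circ=L$ give $\rho(T)=0$.

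For point methods, Lemma 1 also gives an explicit bound that needs neither (A4) nor $0<\omega_\ell\le2$.

**Theorem 2** *Let $A$ and $J$ be Stieltjes matrices of order $n$ with $A-J$ diagonal. Use point blocks in any order. Let $0\le L^\circ\le L$, and let the real parameters satisfy $\omega_\ell\ne0$ and $0\le\gamma_\ell/\omega_\ell\le1$. Put $D_J=\mathrm{diag}(J)$ and $u_i=((J^{-1})_{ii})^{1/2}$. Then*

$$\rho(T)\ge1-\frac6n\sqrt{(u^TD_Ju)(u^TJu)}. \tag{14}$$

*In particular, let $J=A$ be the standard $(2d+1)$-point Laplacian on the unit cube, with $1/h\ge2$ an integer. Then, with $c$ depending only on $d$,*

$$\rho(T)\ge\begin{cases}1-c\sqrt{h\log(1/h)},&d=2,\\[2pt]1-c\sqrt h,&d\ge3.\end{cases}$$

**Proof:** We may assume that $\varepsilon=1-\rho(T)>0$. The matrix $S=M+M^T-J$ has nonnegative off-diagonal entries. Moreover, $(J^{-1})_{ij}\le u_iu_j$, with equality for $i=j$. Summing over the eigenvalues of $T$, with multiplicity, we obtain

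$$\frac{n\varepsilon}2\le\sum_\lambda\mathrm{Re}\,\frac{1+\lambda}{1-\lambda}=\mathrm{tr}(J^{-1}S)\le u^TSu\le2u^TMu .$$

Since $J_{ii}(J^{-1})_{ii}\ge1$, the number $\sigma=n\varepsilon/(4u^TD_Ju)$ is at most $\varepsilon/4$. Lemma 1 therefore applies. Using $2u^TLu\le u^TD_Ju$, we get

$$\frac{n\varepsilon}2\le\frac{8(u^TD_Ju)(u^TJu)}{n\varepsilon}+\frac{n\varepsilon}4 .$$

This proves (14), because $\sqrt{32}<6$.

For the model problem put $q=1/h$, so that $n=(q-1)^d$. The eigenvalues of $A$ are comparable to $h^2|k|^2$, where $k\in\{1,\dots,q-1\}^d$. Hence $u^TD_Ju=2d\,\mathrm{tr}A^{-1}$ is at most $cn\log q$ for $d=2$, and at most $cn$ for $d\ge3$. It remains to show that $u^TAu\le cq^{d-1}$.

Put $g_i=u_i^2$. At interior points $g_i\ge1/(2d)$, so $(u_i-u_j)^2\le2d\,(g_i-g_j)^2$ on every edge. It suffices to bound, by a constant, the sum of the squared increments of $g$ along each grid line.

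Number the points of such a line by $j=0,\dots,q$. Expansion in the transverse sine modes $k'\in\{1,\dots,q-1\}^{d-1}$ gives

$$g(j)=\sum_{k'}b_{k'}g_{k'}(j),\qquad0\le b_{k'}\le(2h)^{d-1},\qquad g_{k'}(j)=\frac{\sinh(j\eta)\sinh((q-j)\eta)}{\sinh\eta\,\sinh(q\eta)} .$$

Here $2\cosh\eta-2$ is the transverse eigenvalue, so $\eta=\eta(k')\ge h|k'|/c$. Direct calculation gives

$$g_{k'}(j+1)-g_{k'}(j)=\frac{\sinh((q-2j-1)\eta)}{\sinh(q\eta)} .$$

The squares of these increments sum to at most $2\sum_{j\ge0}e^{-2(2j+1)\eta}\le1/(2\eta)$. By Minkowski's inequality, the increments of $g$ have Euclidean norm at most

$$ch^{d-1}\sum_{k'}(h|k'|)^{-1/2}.$$

This is bounded for $d\ge2$, as required. ∎

We do not know whether the bound $1-ch$ holds for the model problem in the full generality of Theorem 2.

Lemmas 2 and 4 also give the continuous counterpart of Theorem 1. By [15], it fails for $d=1$.

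**Theorem 3** *Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. There is a constant $R=R(\mathcal D)$ such that, for every nonnegative $a\in L^\infty(\mathcal D)$, the problem*

$$w_{tt}+a(x)w_t=\Delta w\ \text{ in }\mathcal D,\qquad w=0\ \text{ on }\partial\mathcal D,$$

*has a nonzero solution $e^{zt}\varphi(x)$ with $|z|\le R$. Thus no such damping gives a uniform exponential decay rate of the energy greater than $2R$.*

**Proof:** Give the complex space $H_0^1(\mathcal D)$ the norm $\|\nabla u\|$. Let $B$ and $C$ be the compact positive semidefinite operators with quadratic forms $\int a|u|^2$ and $\int|u|^2$. The function $e^{zt}\varphi$ is a solution exactly when $P(z)\varphi=0$, where

$$P(z)=I+zB+z^2C.$$

Suppose that $P(z)$ is injective for $|z|\le m$. By the Fredholm alternative, it is then invertible there. The self-adjoint operators $P(-\tau)$, $0\le\tau\le m$, form a continuous path of invertible operators starting at $I$, so they are positive definite. This is (5) with $K_0=1$.

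Put

$$X=\begin{pmatrix}B&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&C^{1/2}\\-C^{1/2}&0\end{pmatrix}.$$

Inequality (5) bounds $\|B\|$, and Lemma 2(b) with (7) gives the first inequality in (8). The eigenvalues of $C$ are the reciprocals of the Dirichlet eigenvalues, so Weyl's law gives the other two. The constant $K$ depends only on $\mathcal D$.

Take $m=m(d,K)$. By Lemma 4, the compact operator $X+Y$ has an eigenvalue $\zeta$ with $|\zeta|\ge1/m$. If $(\varphi,\psi)$ is an eigenvector, then $\psi=-\zeta^{-1}C^{1/2}\varphi$. Hence $\varphi\ne0$ and $P(-1/\zeta)\varphi=0$. This contradiction proves the theorem with $R=m$. ∎

## REFERENCES

[1] D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Transactions of the American Mathematical Society*, 76:92–111, 1954.

[2] W. Kahan. *Gauss–Seidel Methods of Solving Large Systems of Linear Equations*. PhD thesis, University of Toronto, 1958.

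[3] A. Hadjidimos. Accelerated overrelaxation method. *Mathematics of Computation*, 32:149–157, 1978.

[4] P. H. Brazier. An optimum SOR procedure for the solution of elliptic partial differential equations with any domain or coefficient set. *Computer Methods in Applied Mechanics and Engineering*, 3:335–347, 1974.

[5] L. W. Ehrlich. An ad hoc SOR method. *Journal of Computational Physics*, 44:31–45, 1981.

[6] C.-C. J. Kuo, B. C. Levy and B. R. Musicus. A local relaxation method for solving elliptic PDEs on mesh-connected arrays. *SIAM Journal on Scientific and Statistical Computing*, 8:550–573, 1987.

[7] Z.-Z. Bai, D.-R. Wang and D. J. Evans. A class of asynchronous matrix multi-splitting multi-parameter relaxation iterations. *Journal of Computational Mathematics*, 16:221–238, 1998.

[8] D. J. Evans and Z.-Z. Bai. On the convergence of the generalized asynchronous multisplitting block two-stage relaxation methods for the large sparse systems of mildly nonlinear equations. In *Eleventh International Conference on Domain Decomposition Methods*, C.-H. Lai, P. E. Bjørstad, M. Cross and O. B. Widlund eds., 1999.

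[9] R. S. Varga. Orderings of the successive overrelaxation scheme. *Pacific Journal of Mathematics*, 9:925–939, 1959.

[10] D. M. Young. *Iterative Solution of Large Linear Systems*. Academic Press, 1971.

[11] E. Ishiwata and Y. Muroya. Improved SOR method with orderings and direct methods. *Japan Journal of Industrial and Applied Mathematics*, 16:175–193, 1999.

[12] S. Friedland. Inverse eigenvalue problems. *Linear Algebra and its Applications*, 17:15–51, 1977.

[13] P. R. Garabedian. Estimation of the relaxation factor for small mesh size. *Mathematical Tables and Other Aids to Computation*, 10:183–185, 1956.

[14] S. Cox and E. Zuazua. The rate at which energy decays in a damped string. *Communications in Partial Differential Equations*, 19:213–243, 1994.

[15] C. Castro and S. J. Cox. Achieving arbitrarily large decay in the damped wave equation. *SIAM Journal on Control and Optimization*, 39:1748–1755, 2001.

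[16] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[17] M. Sh. Birman and M. Z. Solomyak. *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. American Mathematical Society, 1980.

[18] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.
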